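# Exact Gain Limit of Bioinspired Straight-Line Formation Control for Mobile Robots with Nonresonant Drive Lag and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bioinspired formation controllers pass the driving error through a shunting neuron, which is commonly regarded as a low pass filter with a bounded output. This paper asks whether the gain limit computed from the linear filter remains valid for large errors when the forward speed lags its command. We first show that the symmetric shunting neuron satisfies a Popov inequality, although it has memory. Then, for every all-pole drive with delay that meets a nonresonance condition, we prove that the longitudinal loop is globally asymptotically stable exactly up to and including the linear limit, also on undirected networks. The same limit governs the complete unicycle formation when the leader moves straight at constant speed, steering is instantaneous, and the lateral gain is sufficiently small. Every follower then converges to its position from every initial state, with the leader's heading or its reverse. Finally, two constructions of periodic motions show that neither the nonresonance condition nor the restriction on the lateral gain can simply be dropped.

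**Index Terms**—Formation control, Mobile robot, Bioinspired neural dynamics, Popov criterion, Actuator lag.

## I. Introduction

Formation control requires mobile robots to reach prescribed positions relative to a leader, often from distant initial postures. The classical tracking law [2] then demands large and abrupt changes of speed. One remedy is to pass the driving error through Grossberg's shunting neuron [3]. This was done for a single robot in [4] and for formations in [5], [6].

Xu, Yan, Yang, Gadsden and Biglarbegian [1] combine this neuron with a distributed leader estimator and a torque controller. Their Remark 4 interprets the neuron as a first-order filter, and their analysis relies on the velocity error vanishing. However, a real drive has lag and delay, and these add to the lag of the filter. A designer can compute a gain limit from the linearization, but the neuron saturates and its time constant shrinks as the error grows. It is therefore unclear whether that limit says anything about the large errors for which the neuron was introduced.

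Delays in unicycle control have been compensated by predictors [7], and network delays have recently been kept outside the vehicle loop by a cascade [8]. Both approaches change the controller. Whether linear stability certifies an unchanged nonlinear loop is a question of Aizerman type, for which the classical tool is Popov's method [9]. Positive answers are known for special plants, such as Trukhan's chains of up to five lags and the class of Gil' [10]. The closest result known to us is that of Zhang, Tugal, Carrasco and Heath [11]. They use the off-axis circle criterion to prove a relaxed Kalman conjecture for nonresonant all-pole plants with an integrator and a delay. However, these results concern memoryless nonlinearities, so they do not cover the neuron.

For nonlinearities with memory, storage functions and sufficient stability conditions are known for Duhem hysteresis [12], [13]. Without its decay term, the neuron is the Dahl model treated in [12], with the error playing the role of velocity. The inequality obtained there corresponds to passivity of the neuron, which does not give the exact limit (Section IV-A). We borrow from [12] the idea of integrating along a distinguished curve to build a storage function.

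The main contributions are as follows.

1. A Popov inequality is proved for the symmetric shunting neuron. For nonresonant all-pole drives of any order and delay, it gives a necessary and sufficient condition for global asymptotic stability of the longitudinal loop on undirected networks (Theorem 1).

2. The same limit is established for the kinematic law of [1], including estimator transients. This requires a straight constant-speed leader, instantaneous steering and a small lateral gain, and the heading may converge to its reverse (Theorem 2).

3. Two limitations are proved. A resonant drive can oscillate despite an arbitrarily large linear gain margin. A robot with a first-order drive can weave periodically below the limit if its steering gains are unrestricted.

Section II states the problem, Section III proves the main results, Section IV gives examples and counterexamples, and Section V concludes.

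## II. Preliminaries and Problem Statement

### A. Graph Theory and Standard Lemmas

Consider $n$ followers on a connected undirected graph with Laplacian $L$. Let $a_i=1$ if follower $i$ has access to the leader and $a_i=0$ otherwise, with some $a_i=1$. Then $H=L+\operatorname{diag}(a)$ is symmetric and positive definite. We use Barbalat's lemma and the following two results.

**Lemma 1** (Hermite–Biehler [14])**.** Let $\Delta$ be a nonconstant real Hurwitz polynomial with $\Delta(0)>0$, and write $\Delta(i\sigma)=E(\sigma^2)+i\sigma O(\sigma^2)$. Then $E(0),O(0)>0$, the zeros of $E$ and $O$ are positive, simple and interlacing, and the phase of $\Delta(i\sigma)$ has a positive derivative.

**Lemma 2** ([15, Sec. 5.1])**.** Let $\mathcal T(u)=\mathcal Lu+O(\|u\|^2)$ be a continuous map near the origin of a Banach space. If the bounded linear operator $\mathcal L$ has spectral radius greater than one, then the origin is unstable under iteration of $\mathcal T$.

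### B. Problem Formulation

With the follower index omitted, the kinematic law of [1] is

$$
\begin{aligned}
v^c&=\hat v_r\cos\tilde\theta+k_1V_s,\qquad
\omega=\hat\omega_r+\hat v_r(k_2\tilde y+k_3\sin\tilde\theta),\\
\dot V_s&=-(A+|\tilde x|)V_s+B\tilde x .
\end{aligned}\tag{1}
$$

Here $\hat v_r,\hat\omega_r$ are the estimated leader velocities, and $\tilde x,\tilde y,\tilde\theta$ are the body-frame errors computed from the estimated leader posture. All gains are positive. As in [1], the neuron is symmetric, with upper and lower bounds $\pm B$.

We multiply time by $A$, divide lengths by $A$, and put $V=V_s/B$. This gives $A=B=1$ and replaces $k_1$ by

$$k=k_1B/A^2 .$$

The other rescaled quantities keep their names. The neuron starts in its range $|V|<1$, which is forward invariant.

The turn rate $\omega$ is realized instantaneously. The forward speed is $v=Gv^c$, where $G(s)=e^{-hs}/D(s)$. This means $D(d/dt)v(t)=v^c(t-h)$. The drive model $G$ replaces the torque loop of [1].

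**Assumption 1.** The delay satisfies $h\ge0$, $D$ is a real Hurwitz polynomial with $D(0)=1$, and $G\not\equiv1$. The polynomial $P_D(z)=|D(i\sqrt z)|^2$ is nondecreasing and convex for $z\ge0$.

We call such drives *nonresonant*. The class is closed under products. It contains pure delays, first-order lags, second-order sections with damping ratio at least $1/\sqrt2$, and Butterworth filters.

Let $\psi(\sigma)$ be the continuous phase of $(1+i\sigma)/G(i\sigma)$, with $\psi(0)=0$. It is strictly increasing, and its limit is at least $\pi$. Define $\sigma_0$ and the linear gain limit $k^*$ by

$$
\psi(\sigma_0)=\frac\pi2,\qquad k^*=\frac{\sigma_0\sqrt{1+\sigma_0^2}}{|G(i\sigma_0)|}.\tag{2}
$$

**Assumption 2.** The leader moves on a straight line at constant speed $v_r>0$. The errors of the leader estimates are continuous and decay exponentially, as they do for the estimator of [1].

Let $x,y,\theta$ be the true body-frame errors of a follower, and put $\eta=v-v_r\cos\theta$. Then

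$$
\dot x=\omega y-\eta,\qquad \dot y=-\omega x+v_r\sin\theta,\qquad \dot\theta=-\omega .\tag{3}
$$

Since $v^c$ is bounded, so is $v$. Hence $R=\sqrt{x^2+y^2}$ grows at most linearly, and solutions exist for all time. We write $\varepsilon$ for any exponentially decaying function. Its product with a polynomial in $x,y$ is again such a function. Thus (1) becomes

$$
\begin{aligned}
v&=Gv^c,& v^c&=v_r\cos\theta+kV+\varepsilon,\\
\omega&=v_r(k_2y+k_3\sin\theta)+\varepsilon,&\quad \dot V&=-(1+|x|)V+x+\varepsilon .
\end{aligned}\tag{4}
$$

We also study the *longitudinal loop*

$$
\dot x=-kH\xi,\qquad \xi=GV,\qquad \dot V_i=-(1+|x_i|)V_i+x_i,\qquad x,V\in\mathbb R^n .\tag{5}
$$

Its state consists of $x$, the drive states, and the continuous history of $V$ on $[t-h,t]$, with values in $(-1,1)^n$. For $n=H=1$, it is the restriction of (3)–(4) to $y=\theta=0$ with exact estimates. For general $H$, it describes robots in parallel lanes whose neurons receive the consensus errors $x=He$, where $e$ is the vector of position errors.

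The objective is to find the gains $k$ for which these systems converge from every initial state.

## III. Gain Limit Analysis

This section derives one inequality for the neuron and a matching one for the drive. They are combined to settle the longitudinal loop, and the complete formation is then reduced to that loop.

### A. Popov Inequality for the Neural Dynamics

Write a single neuron as

$$\dot V=-V+w,\qquad w=x-|x|V .$$

The linear filter corresponds to $w=x$. For $|V|<1$ and $c>0$, define

$$
\bar x(V)=\frac{V}{1-|V|},\qquad \phi(x,V)=|x|V+\frac c2x|x|,
$$

$$
S(x,V)=\frac c2xw+\int_0^V\phi(\bar x(u),u)\,du .
$$

**Lemma 3.** If $c\ge1/2$, then $S\ge cw^2/4$, and for every continuously differentiable input $x$,

$$
\dot S+|x|V^2\le w\,(x+c\dot x-w).\tag{6}
$$

*Proof.* The integrand in $S$ has the sign of $u$, and $w=\gamma x$ with $0<\gamma<2$. Hence $S\ge cxw/2\ge cw^2/4$.

We have $\partial_xS=cw$ and $\partial_VS=\phi(\bar x,V)-cx|x|/2$. Using $x-w=|x|V$ and $w=V+\dot V$, we obtain

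$$
w(x+c\dot x-w)-\dot S=|x|V^2+\big[\phi(x,V)-\phi(\bar x,V)\big]\dot V .
$$

It remains to show that the last product is nonnegative. By symmetry, assume $V\ge0$, so that $\bar x\ge V\ge 0$. As a function of $x$, $\dot V$ is strictly increasing and vanishes at $\bar x$. It therefore has the sign of $x-\bar x$.

If $x\ge0$, the bracket has the same sign, because $\phi(\cdot,V)$ increases on $[0,\infty)$. If $x<0$, then $\dot V<0$ and

$$
\phi(x,V)=|x|V-\frac c2x^2\le\frac{V^2}{2c}\le V^2\le\phi(\bar x,V). \qquad\blacksquare
$$

**Remark 1.** The right side of (6) is Popov's supply rate for a memoryless nonlinearity in the sector $[0,1]$. The ratio $w/x$ depends on the past and can approach $2$, so (6) does not follow from a sector bound.

### B. Frequency Inequality for the Drive

To use Lemma 3 without loss, Popov's condition must hold up to $k^*$ with a coefficient $c\ge1/2$.

**Lemma 4.** Under Assumption 1, there is $c\ge1$ such that

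$$
1+\kappa\operatorname{Re}\frac{(1+ic\sigma)G(i\sigma)}{i\sigma(1+i\sigma)}\ge0
\qquad\text{for all }\sigma>0,\ 0\le\kappa\le k^* .\tag{7}
$$

*Proof.* The left side is affine in $\kappa$, so it suffices to take $\kappa=k^*$. First let $h=0$. With $z=\sigma^2$, write

$$
D(i\sigma)=E_D+i\sigma O_D,\qquad (1+i\sigma)D(i\sigma)=E+i\sigma O .
$$

Put $P=E^2+zO^2=(1+z)P_D$. Then (7) is equivalent to

$$N(z):=P-k^*O+k^*cE\ge0 .$$

Let $z_1<z_2<\cdots$ be the zeros of $E$, with $z_2=\infty$ if there is only one. By (2), $z_1=\sigma_0^2$ and $k^*=z_1O(z_1)$, so $N(z_1)=0$. Since $E'(z_1)<0$, there is a unique $c$ with $N'(z_1)=0$. We choose this value.

*Size of $c$.* Since $O-E=(1+z)O_D$,

$$N=(1+z)(P_D-k^*O_D)+k^*(c-1)E .$$

The factor $P_D-k^*O_D$ therefore vanishes at $z_1$. Differentiating there gives

$$
-k^*(c-1)E'(z_1)=(1+z_1)\big(P_D'-k^*O_D'\big)(z_1).
$$

The phase of $D(i\sigma)$ lies in $(0,\pi/2)$ for $0<\sigma\le\sigma_0$. By Lemma 1, all zeros of $O_D$ exceed $z_1$, so $O_D'(z_1)\le0$. Together with $P_D'\ge0$, this gives $c\ge1$.

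*The interval $[0,z_2)$.* Put $E_1=E/(1-z/z_1)=\prod_{j\ge2}(1-z/z_j)$, which is positive there. The function $P/E_1$ is a product of positive, nondecreasing, convex functions, so it is convex.

Next, $\deg O\le\deg E$ and $O/E=\tan\psi/\sigma$ with $\psi$ increasing. Hence

$$\frac OE=\rho_0+\sum_{j\ge1}\frac{\rho_j}{z_j-z},\qquad \rho_j>0\quad(j\ge1).$$

It follows that

$$
\frac O{E_1}=\rho_0\Big(1-\frac z{z_1}\Big)+\frac{\rho_1}{z_1}
+\sum_{j\ge2}\frac{\rho_j}{z_1}\Big(1-\frac{z_j-z_1}{z_j-z}\Big)
$$

is concave. Since $E/E_1$ is affine, $N/E_1$ is convex. It has a double zero at $z_1$, so $N\ge0$ on $[0,z_2)$.

*The remaining frequencies.* Suppose $z_2<\infty$. The fraction in (7) has phase lag $\psi+\pi/2-\arctan(c\sigma)$. This is less than $\pi$ at $\sigma_0$, and greater than $\pi$ at $\sqrt{z_2}$, where $\psi=3\pi/2$. At some intermediate frequency the fraction is thus negative real, and the preceding part bounds its modulus there by $1/k^*$. The modulus equals $\sqrt{(c^2+1/z)/P}$ and decreases in $z$. Therefore (7) holds at all higher frequencies.

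*Positive delay.* For $h>0$, apply the result to the polynomials $D(s)(1+hs/l)^l$, which satisfy Assumption 1. They converge locally uniformly to $D(s)e^{hs}$ as $l\to\infty$. Since $\psi'(\sigma_0)>0$, the numbers $z_1$, $k^*$ and $c=(k^*O'-P')(z_1)/(k^*E'(z_1))$ converge. Both $c\ge1$ and (7) pass to the limit. $\blacksquare$

### C. Stability of the Longitudinal Loop

**Theorem 1.** Let Assumption 1 hold, let $H$ be symmetric and positive definite, and let $k>0$. The origin of (5) is globally asymptotically stable if

$$k\,\lambda_{\max}(H)\le k^*,$$

and it is unstable otherwise.

*Proof.* *Step 1: Stability and boundedness.* Suppose $k\lambda_{\max}(H)\le k^*$, and take $c$ from Lemma 4. Let $w_i=x_i-|x_i|V_i$, and let $g$ be the impulse response of $G(s)/(1+s)$. Then

$$\xi=g*w+\xi_0,$$

where the free response $\xi_0$ decays exponentially, with a constant proportional to the norm of the initial state.

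Put $J(t)=\int_0^tw$ and $g_1(t)=-\int_t^\infty g$. Since $\int_0^\infty g=1$,

$$
x=\alpha+kH\int_t^\infty\xi_0-kH(J+g_1*w),\qquad \alpha=x(0)-kH\int_0^\infty\xi_0 .\tag{8}
$$

With $r=kH\big(\int_t^\infty\xi_0-c\xi_0\big)$, this gives

$$
x+c\dot x-w=\alpha+r-kHJ-\big[w+kH(g_1+cg)*w\big].
$$

The transfer function of $g_1+cg$ differs from the fraction in (7) by $1/(i\sigma)$, which is purely imaginary. Diagonalize $H$ orthogonally, and apply Parseval's identity to $w$ truncated at time $t$. Lemma 4 yields

$$\int_0^tw^T\big[w+kH(g_1+cg)*w\big]\ge0 .$$

Now sum (6) over the followers and integrate. We have $\int_0^t w^THJ=J^THJ/2$ and $\alpha^TJ\le kJ^THJ/4+\alpha^TH^{-1}\alpha/k$. Therefore

$$
\frac c4|w(t)|^2+\frac k4J^THJ+\int_0^t\sum_i|x_i|V_i^2
\le S_0+\frac{\alpha^TH^{-1}\alpha}{k}+\|r\|_{L^1}\max_{[0,t]}|w|,\tag{9}
$$

where $S_0=\sum_iS(x_i(0),V_i(0))$.

Evaluating (9) where $|w|$ attains its maximum on $[0,t]$ bounds $w$ uniformly in time. Then (9) bounds $J$, and (8) bounds $x$. The remaining states are responses of stable filters to $w$. All these bounds tend to zero with the initial state. Thus the origin is stable and all solutions are bounded.

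*Step 2: Convergence.* By (9) and Barbalat's lemma, $|x_i|V_i^2\to0$. Since $x_i$ is bounded, $x_iV_i\to0$. The inequality $\frac d{dt}(V_i^2/2)\le-V_i^2+x_iV_i$ then gives $V_i\to0$. As $\dot V_i$ is uniformly continuous, $\dot V_i\to0$. Hence $x_i=\dot V_i+(1+|x_i|)V_i\to0$, and the drive states also tend to zero.

*Step 3: Instability.* Put $\chi(s)=s(1+s)/G(s)$. The linearization of (5) has a mode with characteristic equation $\chi(s)=-\kappa$, where $\kappa=k\lambda_{\max}(H)$. Zero is never a root, and the roots in the closed right half-plane are bounded when $\kappa$ is bounded.

At an imaginary root, $\operatorname{Re}(\chi'/\chi)=\psi'>0$. The root is therefore simple, and $ds/d\kappa=\chi/(\kappa \chi')$ has a positive real part. Roots can thus cross the imaginary axis only from left to right. By (2), a pair crosses at $\kappa=k^*$. For $\kappa>k^*$, Lemma 2 applied to the time-one solution map proves instability. $\blacksquare$

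**Remark 2.** At the critical gain, the loop with the linear filter has undamped oscillations. The loop with the neuron still converges, because of the term $|x|V^2$ in (6).

### D. Stability Analysis of the Formation

The follower dynamics differ from (5) through the coupling $\omega y$, which is quadratic in the errors. We show that a small lateral gain makes this coupling vanish along every solution.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) For $0<k\le k^*$ and $k_3>0$, there is $\bar k_2>0$, depending only on $G,k,k_3,v_r$, with the following property. If $0<k_2<\bar k_2$, every solution of (3)–(4) satisfies $x,y,V\to0$, and $\theta$ converges to $0$ or $\pi$ modulo $2\pi$.

(b) For $k>k^*$, the desired posture is unstable for all $k_2,k_3>0$, even with exact estimates.

*Proof.* Part (b) follows from Theorem 1 on the invariant set $y=\theta=0$. For part (a), put

$$
\ell=k_3/k_2,\qquad \beta=v_rk_2,\qquad X=x+\ell\cos\theta,\qquad Y=y+\ell\sin\theta ,
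$$

and assume $\ell\ge1$. The pair $(X,Y)$ locates the point at distance $\ell$ ahead of the desired position. From (3)–(4),

$$
\omega=\beta Y+\varepsilon,\qquad \dot X=\beta Y^2-\eta+\varepsilon,\qquad \dot Y=-\omega X+v_r\sin\theta .\tag{10}
$$

Below, $C,C_0,C_1$ are positive constants depending only on $G,k,k_3,v_r$, and $C$ may change between occurrences. Inequalities are asserted for all sufficiently large times.

*Step 1: An ultimate bound of order $\sqrt\ell$.* The transfer function $(1-G(s))/s$ has an integrable impulse response $\mu$. Hence there is a function $m=\mu*v^c+\varepsilon$ with $\dot m=v^c-v$. Since eventually $|v^c|\le v_r+k+1$,

$$
\eta=kV-\dot m+\varepsilon,\qquad |\eta|\le C,\qquad 2k+|m|\le C_0 .\tag{11}
$$

Define

$$W=\frac{R^2}2+\frac{1-\cos\theta}{k_2},\qquad \Sigma=\frac{V^2}2-2V\tanh x .$$

Direct differentiation gives $\dot W=-x\eta-v_r\ell\sin^2\theta+\varepsilon$. Since $2V\tanh x-V^2\le1$ and $x\tanh x\ge|x|-1$, we also have

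$$
\begin{aligned}
\dot\Sigma&=xV+(1+|x|)(2V\tanh x-V^2)-2x\tanh x-2V\dot x\operatorname{sech}^2x+\varepsilon\\
&\le xV-|x|+3+2|\dot x|+\varepsilon .
\end{aligned}
$$

Combining these with (11), we obtain

$$
\frac d{dt}(W+k\Sigma-xm)\le C-k|x|-v_r\ell\sin^2\theta+C_0|\dot x| .\tag{12}
$$

Now $\dot x=\beta Y(Y-\ell\sin\theta)-\eta+\varepsilon$ and $\beta\ell=v_rk_3$. Young's inequality gives

$$
C_0|\dot x|\le C+\Big(C_0+\frac{C_0^2k_3}2\Big)\beta Y^2+\frac{v_r\ell}2\sin^2\theta .\tag{13}
$$

We absorb the term in $Y^2$ by using $\dot X$. Put $C_1=1+C_0+C_0^2k_3/2$ and

$$Z=W+k\Sigma-xm-C_1X .$$

By (10), (12), (13) and $y^2\le2Y^2+2\ell^2\sin^2\theta$,

$$
\dot Z\le C-k|x|-\frac{v_r\ell}2\sin^2\theta-\frac{v_rk_3}{\ell}Y^2
\le C-\frac1C\Big(|x|+\frac{y^2}\ell\Big).
$$

Moreover, $|Z-R^2/2|\le C(R+\ell)$, so $R^2/4-C\ell\le Z\le R^2+C\ell$.

Whenever $\dot Z>-1$, we have $|x|\le C$ and $y^2\le C\ell$, and hence $Z\le C\ell$. Thus $Z$ eventually stays below $C\ell$, which gives $R^2\le C\ell$. The constant does not depend on $\ell$ or on the solution. We can therefore choose $\bar k_2$ so small that every solution eventually satisfies

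$$R\le\ell/4 .\tag{14}$$

*Step 2: Lateral convergence.* By (14), eventually $\dot\theta=-v_rk_3(\sin\theta+d)$ with $|d|\le1/3$. On the circle, the arc $|\theta|\le\pi/6$ is then forward invariant, and it is reached in finite time from every point with $|\sin\theta|\ge1/2$. Hence $\theta$ eventually stays in this arc or stays in $|\theta-\pi|<\pi/6$. In either case, $X$ has a constant sign and $|X|\ge\ell/2$.

The function $U=Y^2/2+(1-\cos\theta)/k_2$ is bounded, and (10) gives

$$\dot U=-\beta XY^2+\varepsilon .$$

Therefore $Y\in L^2$, whichever sign $X$ has. Since $\dot Y$ is bounded, $Y\to0$, and so $\omega\to0$. Integrating the last equation of (10) over $[t,t+1]$ and using $\dot\theta\to0$ gives $\sin\theta\to0$. Thus $y\to0$, and $\theta$ converges to a multiple of $\pi$.

*Step 3: Longitudinal convergence.* Since $\cos\theta$ converges and $G(0)=1$, we have $\eta=kGV+o(1)$. Also $\omega y\to0$. Hence $(x,V)$ satisfies (5) with $n=H=1$, up to additive terms that tend to zero.

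This solution is bounded and has bounded derivatives. As $x$ is bounded, $\limsup|V|<1$. By the Arzelà–Ascoli theorem, its limit set is compact in the state space of (5) and consists of complete orbits of (5). By Theorem 1, the origin is globally asymptotically stable, so it attracts compact sets uniformly. The limit set is therefore the origin. $\blacksquare$

**Remark 3.** At $\theta=\pi$, the robot holds its position while driving backward. This equilibrium also exists without lag, so it cannot be omitted from the statement. It is unstable, because its linearization has the factor $s^2-v_rk_3s-v_r^2k_2$.

**Remark 4.** Under (1), the followers interact only through the estimator. Theorem 2 therefore applies to each follower with its own gains and its own drive.

## IV. Examples and Counterexamples

### A. Explicit Limits

The table gives the limit on $k_1B$ for one follower in the original units. For comparison, passivity of the neuron, with the storage $V_s^2/(2B)$ used in [1], leads to the test $A+k_1B\operatorname{Re}[G(i\sigma)/(i\sigma)]\ge0$ for all $\sigma>0$.

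| Drive | Passivity test | Exact limit |
|---|---|---|
| $1/(1+Ts)$ | $A/T$ | $A^2+A/T$ |
| $e^{-hs}$ | $A/h$ | $\sigma\sqrt{A^2+\sigma^2}$, where $\sigma\tan(\sigma h)=A$ and $0<\sigma h<\pi/2$ |

The simulations in [1] use $A=B=k_1=2$. With these values, passivity certifies a lag or delay of at most $0.5$ s. By Theorem 1, the longitudinal loop tolerates *every* first-order lag. Its exact delay margin is $\sigma^{-1}\arctan(2/\sigma)\approx0.575$ s, where $\sigma^2=2\sqrt5-2$.

### B. Construction of Periodic Motions

Both counterexamples use a standard Lyapunov–Schmidt reduction. Fix $\sigma>0$, call $f$ antiperiodic if $f(t+\pi/\sigma)=-f(t)$, and let $\langle\cdot\rangle$ denote the mean over a period.

**Lemma 5.** Let $F_\delta(f,p,q)$ map antiperiodic $C^1$ functions $f$ and real numbers $p,q$ to antiperiodic continuous functions. Suppose that, on bounded sets and as $\delta\downarrow0$, it converges uniformly to a map $F_0(f)$, with Lipschitz constants $O(1)$ in $f$ and $O(\delta)$ in $(p,q)$. Then, for small $\delta>0$, the equation

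$$
\ddot f+\delta p\dot f+(\sigma^2+\delta q)f=\delta F_\delta(f,p,q)\tag{15}
$$

has a solution $(f,p,q)$ with $f=\sin\sigma t+O(\delta)$ antiperiodic, $q=O(1)$, and

$$p\to p_0=\frac2\sigma\big\langle F_0(\sin\sigma t)\cos\sigma t\big\rangle .$$

*Proof.* Put $f=\sin\sigma t+\delta u$, where $u$ has no first harmonic, and let $\Pi$ remove that harmonic. Then (15) is equivalent to

$$
p=\frac2\sigma\langle F_\delta\cos\sigma t\rangle,\qquad q=2\langle F_\delta\sin\sigma t\rangle,
$$

$$
u=(\partial_t^2+\sigma^2)^{-1}(\Pi F_\delta-\delta p\dot u-\delta qu).
$$

The inverse is bounded from $C^0$ to $C^1$ on antiperiodic functions without a first harmonic. On bounded sets of $(p,q,u)$, the right sides converge uniformly to a constant, and their Lipschitz constant is $O(\delta)$. They therefore define a contraction of the closed unit ball around that constant. $\blacksquare$

### C. A Resonant Drive

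**Proposition 1.** For every $M>1$, there are a stable drive $G=\Omega^2/(s^2+bs+\Omega^2)$ and a gain $k>0$ with the following properties. The linearization of (5), with $n=H=1$, is exponentially stable for all gains in $(0,Mk]$. The nonlinear loop with gain $k$ has a nonconstant periodic solution.

*Proof.* For a continuous antiperiodic input $x$, the neuron has a unique periodic response $\mathcal N(x)$. It is antiperiodic and bounded by one. The difference $\zeta$ of two responses satisfies

$$\dot\zeta=-(1+|x_1|)\zeta+(x_1-x_2)-(|x_1|-|x_2|)\mathcal N(x_2),$$

so $\mathcal N$ is 2-Lipschitz in the supremum norm.

The loop equation is $\dddot x+b\ddot x+\Omega^2\dot x=-k\Omega^2V$. Let $x$ be the antiperiodic primitive of $\sigma^2f$, and put

$$b=\delta p,\qquad \Omega^2=\sigma^2+\delta q,\qquad k=\delta\sigma^2/\Omega^2 .$$

The equation becomes (15) with $F_\delta=-\mathcal N(x)$.

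For $f=\sin\sigma t$ we have $x=-\sigma\cos\sigma t$. Averaging $V\dot V=xV-(1+|x|)V^2$ gives

$$
p_0=\frac2{\sigma^2}\langle xV\rangle\ge\frac2\sigma\big\langle|\cos\sigma t|\,V^2\big\rangle .
$$

In the time $\tau=\sigma t$, the neuron satisfies $dV/d\tau=-\cos\tau-(\sigma^{-1}+|\cos\tau|)V$. As $\sigma\to\infty$, its periodic solution converges uniformly to that of the limiting linear equation, which is nonzero. Hence $p_0\ge\gamma/\sigma$ for some $\gamma>0$ and all large $\sigma$. In particular, $b>0$ for small $\delta$.

By the Routh–Hurwitz test, the linearization is stable for all positive gains below

$$k_{\rm lin}=\frac{b(1+b+\Omega^2)}{(1+b)^2}.$$

As $\delta\to0$, $k_{\rm lin}/k\to p_0(1+\sigma^2)\ge\gamma\sigma$. Choose $\sigma$ large, with $\gamma\sigma>M$, and then $\delta$ small. $\blacksquare$

This motion has $y=\theta=0$, so it also occurs in (3)–(4) with exact estimates, for every choice of steering gains.

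### D. Weaving below the Gain Limit

**Proposition 2.** Let $G=1/(1+s)$, so that $k^*=2$. Let $k=1.95$ and $v_r=1$, with exact estimates. There are $k_2,k_3>0$ for which the desired posture of (3)–(4) is locally exponentially stable and a periodic solution with nonconstant heading exists.

*Proof.* The linearization has the factors $s(1+s)^2+k$ and $s^2+k_3s+k_2$, which are Hurwitz for all $k_2,k_3>0$. Eliminating $y=-(\dot\theta+k_3\sin\theta)/k_2$, we find that (3)–(4) is equivalent to the neuron equation together with

$$
\ddot\theta+(k_3\cos\theta+k_2x)\dot\theta+k_2\sin\theta=0,\tag{16}
$$

$$
\dot x=-kGV+\Gamma,\qquad \Gamma=\frac{\dot\theta(\dot\theta+k_3\sin\theta)}{k_2}+(1-G)(\cos\theta-1).\tag{17}
$$

Put $\theta=\sqrt\delta f$, $x=\delta\hat x$, $V=\delta\hat V$, $k_3=\delta p$ and $k_2=\sigma^2+\delta q$. For antiperiodic $f$, the forcing $\Gamma/\delta$ has period $\pi/\sigma$, and

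$$
\dot{\hat x}=-kG\hat V+\Gamma/\delta,\qquad \dot{\hat V}=-\hat V+\hat x-\delta|\hat x|\hat V .
$$

The linear part is exponentially stable. For small $\delta$, the contraction principle therefore gives a $\pi/\sigma$-periodic solution that is Lipschitz in $\Gamma/\delta$ and lies within $O(\delta)$ of the linear response. Equation (16) becomes (15) with

$$
F_\delta=-k_2\hat x\dot f+p(1-\cos\theta)\dot f+k_2\,\delta^{-3/2}(\theta-\sin\theta).
$$

This map satisfies the hypotheses of Lemma 5, with $F_0=-\sigma^2\hat x\dot f+\sigma^2f^3/6$.

For $f=\sin\sigma t$ and $\delta\to0$, the forcing tends to $\frac12+\frac14(3-G)\cos2\sigma t$. The limiting response is

$$
\hat x=\frac1{2k}+\frac14\operatorname{Re}\big(Qe^{2i\sigma t}\big),\qquad
Q=\frac{(2+3s)(1+s)}{s(1+s)^2+k}\bigg|_{s=2i\sigma}.
$$

Choose $4\sigma^2=1.1$. Then $\operatorname{Re}Q=-0.225/0.0735=-150/49$, and

$$
p_0=-2\sigma^2\langle\hat x\cos^2\sigma t\rangle
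=-\frac{\sigma^2}8\Big(\frac4k+\operatorname{Re}Q\Big)
=\frac{\sigma^2}8\Big(\frac{150}{49}-\frac{80}{39}\Big)>0 .
$$

Thus $k_2,k_3>0$ for small $\delta$, and Lemma 5 gives the periodic solution. $\blacksquare$

## V. Conclusion

This paper has studied when the linear filter associated with a symmetric shunting neuron gives the correct global gain limit. For nonresonant all-pole drives with delay, the limit is exact for the longitudinal loop on undirected networks. It is also exact for the positions of a unicycle formation behind a straight constant-speed leader, provided that steering is instantaneous and the lateral gain is small. With a resonant drive or unrestricted steering gains, periodic motions can exist below the limit.

Curved leader paths, lag in the steering channel, and the largest admissible lateral gain are left for future work.
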